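# The approximability of the minimum label spanning tree problem in planar graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minimum Label Spanning Tree problem asks for the fewest colors that connect an edge-colored simple graph. Brüggemann, Monnot & Woeginger (2003) left open how well this problem, and its special case with at most $r$ edges per color, can be approximated in planar graphs.

We give a deterministic polynomial time algorithm with ratio $\ln r-3\ln\ln r+O(1)$ for planar graphs, and more generally for graphs of bounded average degree. Assuming NP $\not\subseteq$ BPP, we show that for every $\varepsilon>0$ and all large $r$ the ratio $\ln r-(4+\varepsilon)\ln\ln r$ is impossible, even in outerplanar bipartite graphs of maximum degree 3. Under the same assumption, and again for large $r$, general graphs do not admit the ratio $\ln r-(1+\varepsilon)\ln\ln r$. Thus planarity makes the problem strictly easier, and it saves an additive term of order exactly $\ln\ln r$. For planar graphs on $n$ vertices with unbounded color classes, the same assumption gives the threshold $(1-o(1))\ln n$.

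**Keywords:** Approximation algorithms; planar graphs; labeled spanning trees; set cover; hardness of approximation.

## 1 Introduction

An instance of the *Minimum Label Spanning Tree problem* (MinLST) is a connected simple graph $G=(V,E)$ with $n\ge2$ vertices and $m$ edges, in which every edge carries one color. We write $E(c)$ for the set of edges of color $c$. A set of colors is *feasible* if its edges contain a spanning tree. The task is to find a feasible set of minimum size OPT. The restriction to instances with $|E(c)|\le r$ for all $c$ is called MinLST$_r$.

The problem goes back to Chang & Leu [5]. Krumke & Wirth [12] proved logarithmic upper and lower bounds on its approximability, and Wan, Chen & Xu [18] sharpened the upper bound to $\ln(n-1)+1$. Brüggemann, Monnot & Woeginger [3] analyzed local search for MinLST$_r$ and proved APX-completeness for $r\ge3$. Xiong, Golden & Wasil [21] showed that the greedy algorithm has ratio $H_r=1+\frac12+\dots+\frac1r$, and Hassin, Monnot & Segev [11] improved this to $H_r-\frac16$. For set cover with sets of size at most $r$, Trevisan [17] proved a lower bound of the form $\ln r-O(\ln\ln r)$. Gupta, Lee & Li [10] discuss the gap between that bound and $H_r$.

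The paper [3] shows that MinLST$_3$ is NP-complete in planar graphs, and it ends by asking for the approximability of MinLST and MinLST$_r$ in planar graphs. We know of no guarantee for this case that improves on the general ones. It is known that a simple underlying graph need not make a labeled problem easy, because one color may appear in distant places. See Fellows, Guo & Kanj [8] for graphs of small pathwidth, and Wang & Wang [19] for labeled cuts in planar graphs.

**Results of this paper.** We determine the approximability of planar MinLST$_r$ up to the coefficient of the second order term, and we place this coefficient between 3 and 4. In the following table, $\varepsilon>0$ is arbitrary and $r$ is a sufficiently large constant.

| Problem | Ratio achievable in polynomial time | Ratio impossible unless NP $\subseteq$ BPP |
|---|---|---|
| MinLST$_r$, planar | $\ln r-3\ln\ln r+O(1)$ (Corollary 3.3) | $\ln r-(4+\varepsilon)\ln\ln r$ (Theorem 5.2) |
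| MinLST$_r$, general | $H_r-\frac16$ (see [11]) | $\ln r-\ln\ln r-\ln\ln\ln r-O(1)$ (Theorem 5.3) |
| MinLST, planar | $\ln n-3\ln\ln n+O(1)$ (Corollary 3.3) | $(1-\varepsilon)\ln n$ (Theorem 5.4) |

The planar upper bound lies below the general lower bound, so the two problems are separated. The planar lower bounds hold for *partial ladders*, by which we mean connected subgraphs of a grid with two rows. These graphs are outerplanar, bipartite, and of maximum degree at most 3. For completeness, we also show that planar MinLST$_r$ is APX-hard for every $r\ge3$ (Observation 5.5).

The algorithm is developed in Sections 2 and 3. It only needs $m=O(n)$, so it matters that graphs are simple. It also needs all colors to have the same cost. Its starting point is an effect that is familiar from set cover; see Saket & Sviridenko [16]. If an element lies in $f$ sets and each is chosen with probability $t/f$, then the element stays uncovered with probability at most $e^{-t-t^2/(2f)}$. Only elements of frequency about $t^2$ or more are difficult, and a sparse instance has few of them.

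A graph, however, has exponentially many cuts in place of a list of elements. Our main new tool is a family of low-dimensional subspaces of the cut space that take over the role of the frequent elements. The algorithm discovers these subspaces from its own failed attempts.

The lower bounds are proved in Sections 4 and 5. They use Feige's partition systems [7] on top of projection games, as in Moshkovitz [14] and Dinur & Steurer [6], and they use random sparsification in the spirit of [17]. The explicit coefficients come from three sources: we sample the elements one at a time, our analysis tolerates some agreement between labels, and we apply the games with small alphabets of Minzer & Zheng [13].

## 2 The cut space inequalities

We identify edge sets with vectors in $\mathrm{GF}(2)^E$. The cuts of $G$, including the empty one, form a vector space $\mathcal K$ of dimension $n-1$. For a subspace $S\subseteq\mathcal K$ and a color $c$, let $\rho_c(S)$ be the dimension of the projection of $S$ onto the coordinates in $E(c)$. Clearly,

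$$\rho_c(S)\le|E(c)|\qquad\text{and}\qquad\rho_c(S+S')\le\rho_c(S)+\rho_c(S').\tag{1}$$

For a color set $C$, let $R(C)$ be the space of all cuts that contain no edge with a color in $C$. The spanning subgraph formed by the colors in $C$ has $\dim R(C)+1$ components. Hence $C$ is feasible exactly if $R(C)=\{0\}$, and every $C$ can be made feasible by adding at most $\dim R(C)$ colors. For every subspace $H\subseteq\mathcal K$, the rank-nullity theorem gives

$$\dim\big(R(C\cup\{c\})\cap H\big)=\dim\big(R(C)\cap H\big)-\rho_c\big(R(C)\cap H\big).\tag{2}$$

We introduce a variable $x_c\in[0,1]$ for every color. With every subspace $S\subseteq\mathcal K$ we associate the inequality

$$\sum_c x_c\,\rho_c(S)\;\ge\;\dim S.\tag{3}$$

For the spaces $S=R(C)$ these are the inequalities of Wolsey [20]. We will need them for other subspaces too. In this generality they have the form of the dimension conditions in Brascamp–Lieb theory [2], but we use no results from that theory.

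**Observation 2.1** *The incidence vector of a feasible color set $C$ satisfies (3) for every subspace $S\subseteq\mathcal K$.*

**Proof.** Since $R(C)=\{0\}$, the projection of $S$ onto the edges with colors in $C$ is injective. Its image has dimension at most $\sum_{c\in C}\rho_c(S)$. ■

**Definition 2.2** *For a given vector $x$, let $Q(S)=\sum_c x_c^2\,\rho_c(S)$. For $\gamma>0$, a subspace $H\subseteq\mathcal K$ is called $\gamma$-light if $Q(H)\le\gamma\dim H$.*

A light subspace is covered mostly by colors of small value. The next lemma says that such a subspace is small, and that it can absorb any subspace that is light relative to it.

**Lemma 2.3** *Let $H$ be $\gamma$-light.*

*(a) If $H$ satisfies (3), then $\dim H\le\gamma m$.*

*(b) If a subspace $R\subseteq\mathcal K$ satisfies $Q(R)<\gamma\,(\dim R-\dim(R\cap H))$, then $H+R$ is $\gamma$-light and strictly contains $H$.*

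**Proof.** By (3), the Cauchy–Schwarz inequality, and (1),

$$(\dim H)^2\le\Big(\sum_c x_c\rho_c(H)\Big)^2\le Q(H)\sum_c\rho_c(H)\le\gamma m\dim H.$$

This proves (a). In (b), the number $\dim R-\dim(R\cap H)=\dim(H+R)-\dim H$ is positive because $Q(R)\ge0$. Furthermore, (1) yields $Q(H+R)\le Q(H)+Q(R)<\gamma\dim(H+R)$. ■

## 3 An approximation algorithm for sparse graphs

We first prove a rounding theorem that holds in all graphs (Theorem 3.1). Then we apply it to graphs with few edges (Theorem 3.2).

**Theorem 3.1** *There is a deterministic algorithm that takes an instance of* MinLST*, a rational vector $x$ with entries in $[0,1]$, and an integer $t\ge2$. In time polynomial in $t$ and in the input length, it returns either a subspace that violates (3), or a feasible color set of size at most*

$$\sum_c\min\{1,\,t x_c\}\;+\;\frac{62\,m}{t^2e^{t}}.\tag{4}$$

**Proof.** Let $T=t^2$ and $\delta=1/(2t)$. For $1\le i\le 2T+1$ define

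$$\sigma_i=t-(i-1)\delta,\qquad\lambda_i=(1+\delta)^{i-2T-1},\qquad\alpha_i=\frac{\min\{i,T\}^2}{T^2}.$$

For $1\le j<T$ define

$$\beta_j=\alpha_{j+1}-\alpha_j=\frac{2j+1}{T^2},\qquad\gamma_j=\frac{16}{j}.$$

The algorithm maintains subspaces $H_1,\dots,H_{T-1}$ of $\mathcal K$ such that $H_j$ is $\gamma_j$-light. Initially all of them are $\{0\}$. They determine the functions

$$W_i(C)=\lambda_i\Big(\alpha_i\dim R(C)+\sum_{i\le j<T}\beta_j\dim\big(R(C)\cap H_j\big)\Big),$$

$$\Phi_i(C)=|C|+\sigma_i\sum_{c\notin C}x_c+W_i(C).$$

The potentials $\Phi_i$ play the role of pessimistic estimators in the sense of Raghavan [15].

The algorithm works in *passes*. To *check* a subspace means to evaluate (3) for it; if the inequality is violated, the algorithm returns that subspace and stops. A pass consists of three steps.

1. Check $H_1,\dots,H_{T-1}$, and set $C=\{c: tx_c\ge1\}$.
2. For $i=1,\dots,2T$, perform the following round.
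   - (a) While some color $c\notin C$ satisfies $\Phi_i(C\cup\{c\})<\Phi_i(C)$, add it to $C$.
   - (b) Let $R=R(C)$. Check $R$ and all the spaces $R\cap H_j$.
   - (c) If $i<T$ and $Q(R)<\gamma_i(\dim R-\dim(R\cap H_i))$, then replace $H_i$ by $H_i+R$, abandon this pass, and begin a new one.
3. Make $C$ feasible by adding at most $\dim R(C)$ colors, and return it.

By Lemma 2.3(b), every replacement keeps $H_i$ light and increases its dimension. Hence there are at most $Tn$ passes. Every pass takes polynomial time, by Gaussian elimination over $\mathrm{GF}(2)$. It remains to analyze a pass that reaches Step 3. During this pass the spaces $H_j$ do not change.

Consider the set $C$ at the end of round $i$, and let $R=R(C)$. We claim that

$$\Phi_{i+1}(C)\le\Phi_i(C).\tag{5}$$

By (2), adding a color $c\notin C$ would decrease $W_i$ by

$$g_c=\lambda_i\Big(\alpha_i\rho_c(R)+\sum_{i\le j<T}\beta_j\rho_c(R\cap H_j)\Big)\ge0.$$

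Since Step 2(a) has ended, $g_c\le1-\sigma_ix_c$, and therefore $g_c(1+\sigma_ix_c)\le1$. Multiply this by $x_c$ and sum over all $c\notin C$. The spaces $R$ and $R\cap H_j$ satisfy (3), and the colors in $C$ have $\rho_c=0$ on them. We obtain

$$\sum_{c\notin C}x_c\;\ge\;\sum_{c\notin C}x_cg_c+\sigma_i\sum_{c\notin C}x_c^2g_c\;\ge\;W_i(C)+\sigma_i\lambda_i\alpha_i\,Q(R).\tag{6}$$

As $\sigma_{i+1}=\sigma_i-\delta$, the claim (5) says that $W_{i+1}(C)-W_i(C)\le\delta\sum_{c\notin C}x_c$. For $i\ge T$ the left hand side equals $\delta W_i(C)$, and (6) applies directly. For $i<T$, put $d=\dim R-\dim(R\cap H_i)$. Then

$$W_{i+1}(C)-W_i(C)=\delta W_i(C)+(1+\delta)\lambda_i\beta_i\,d.\tag{7}$$

The pass was not abandoned, and so $Q(R)\ge\gamma_id$. Moreover, $i<T$ implies $\delta\sigma_i\ge1/4$. Together with $\delta\le1/4$ this gives

$$\delta\sigma_i\alpha_i\gamma_i\;\ge\;\frac{4i}{T^2}\;\ge\;\frac54\cdot\frac{2i+1}{T^2}\;\ge\;(1+\delta)\beta_i.$$

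Hence (7) is at most $\delta$ times the right hand side of (6). This proves (5).

Step 2(a) never increases the current potential, and $\Phi_{2T+1}(C)=|C|+\dim R(C)$. Consequently the output has size at most $\Phi_1(C_0)$, where $C_0$ is the set chosen in Step 1. The first two terms of $\Phi_1(C_0)$ add up to $\sum_c\min\{1,tx_c\}$. For the third term, Lemma 2.3(a) gives $\beta_j\dim H_j\le48m/T^2$. Since $n-1\le m$,

$$W_1(C_0)\le\lambda_1\,\frac{(n-1)+48m(T-1)}{T^2}\le\frac{48\,m\,\lambda_1}{t^2}.$$

Finally, $\ln(1+\delta)\ge\delta-\delta^2/2$ implies $\lambda_1\le e^{-t+1/4}$, and $48e^{1/4}<62$. ■

The term $t^2$ in (4) will save $2\ln\ln r$. The third $\ln\ln r$ has a different source. In a sparse graph some colors must have a large value $x_c$, and (4) charges much less than $tx_c$ for these colors.

**Theorem 3.2** *Let $D\ge1$, and let $t$ be an integer with $t\ge4D$ and $t^3e^t\ge250\,Dr$. On graphs with at most $D(n-1)$ edges,* MinLST$_r$ *has a deterministic $t$-approximation algorithm whose running time is polynomial in $n$ and $t$.*

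**Proof.** Consider a vector $x$ with entries in $[0,1]$ that satisfies $\sum_cx_c\le\tau$, and that satisfies (3) for $S=\mathcal K$. We first show that (4) is at most $t\tau$.

Call a color *heavy* if $x_c\ge1/(2D)$. The other colors contribute at most $m/(2D)\le(n-1)/2$ to the left hand side of (3) for $S=\mathcal K$. Since $\rho_c(\mathcal K)\le r$, the heavy colors have total value at least $(n-1)/(2r)$. Every heavy color satisfies $1\le2Dx_c\le tx_c/2$. Therefore,

$$\sum_c\min\{1,tx_c\}\le t\tau-\frac{t(n-1)}{4r}.$$

On the other hand, the choice of $t$ gives

$$\frac{62\,m}{t^2e^t}\le\frac{62\,D(n-1)\,t}{250\,Dr}\le\frac{t(n-1)}{4r}.$$

So (4) is indeed at most $t\tau$.

We now use the round-or-cut method of Carr, Fleischer, Leung & Phillips [4]. For $\tau=1,\dots,n-1$, let $P_\tau$ be the polytope defined by $0\le x_c\le1$, by $\sum_cx_c\le\tau$, and by all inequalities (3). All coefficients are integers of absolute value at most $n$. Given a separation oracle, the ellipsoid method finds a point in $P_\tau$ or declares it empty, in polynomial time [9].

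We answer a query $x$ as follows. First we test the bounds on $x$, the bound on its sum, and inequality (3) for $\mathcal K$. If they all hold, we call Theorem 3.1. This produces either a violated inequality, which we give to the ellipsoid method, or a feasible set of at most $t\tau$ colors, which ends the run. If the method ends with a point of $P_\tau$, we apply Theorem 3.1 to this point and necessarily get such a feasible set.

By Observation 2.1, $P_\tau$ is non-empty for $\tau=\mathrm{OPT}$. Hence the smallest set found in all runs has at most $t\cdot\mathrm{OPT}$ colors. ■

**Corollary 3.3** *In planar graphs,* MinLST$_r$ *can be approximated in polynomial time within $\ln r-3\ln\ln r+O(1)$, and* MinLST *within $\ln n-3\ln\ln n+O(1)$. The same holds in every class of graphs of bounded average degree.*

**Proof.** Fix $D$ and take the least $t$ allowed by Theorem 3.2. For large $r$, the integer $\lceil\ln r-3\ln\ln r+\ln(2000D)\rceil$ is at least $\max\{4D,\frac12\ln r\}$, and hence is allowed. Simple planar graphs have $D=3$. For MinLST, use $r=m\le Dn$. ■

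## 4 Random tests for projection games

A *projection game* consists of finite sets $U$ and $U'$, an alphabet $[q]=\{1,\dots,q\}$, and a probability distribution on *constraints* $(u,v,\pi)$ with $u\in U$, $v\in U'$, and $\pi:[q]\to[q]$. A labeling $\phi:U\cup U'\to[q]$ satisfies the constraint if $\pi(\phi(u))=\phi(v)$. The *value* of the game is the maximum, over all labelings, of the probability that a random constraint is satisfied. We use two published hardness results.

**Proposition 4.1** (Minzer & Zheng [13]) *For every $\eta>0$, every sufficiently large power $q$ of two, and every $\zeta>0$, it is NP-hard to distinguish projection games with alphabet size $q$ and value at least $1-\zeta$ from those with value at most $q^{-(1-\eta)}$.*

**Proposition 4.2** (Dinur & Steurer [6]) *For every constant $k>0$, it is NP-hard to distinguish projection games of size $n_0$, with alphabet size at most $n_0$, that have value $1$ from those that have value at most $(\log n_0)^{-k}$.*

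Put $h=|U|$. We may assume that the vertex $u$ of a random constraint is uniformly distributed on $U$. Indeed, rounding the probabilities turns the distribution into the uniform distribution on a polynomially long list, with a negligible change in the value. Now replace every $u$ by as many copies as it has entries in the list, and let every constraint at $u$ use a random copy. The value stays the same, since a labeling of the copies acts as a randomized labeling of $u$. By repeating the list beforehand, we can also make $h$ as large as we need.

Fix an integer $s\ge20$. A *random test* is a set $Z\subseteq U\times[q]$ that is generated as follows.

- Choose $v\in U'$ as in a random constraint.
- Choose $s$ independent constraints $(u_i,v,\pi_i)$, $1\le i\le s$, conditioned on this $v$.
- Choose a uniformly random map $\iota:[q]\to\{1,\dots,s\}$.
- Let $Z$ consist of all pairs $(u_i,a)$ with $\iota(\pi_i(a))=i$.

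**Observation 4.3** *Every pair in $U\times[q]$ lies in $Z$ with probability at most $1/h$. If a labeling $\phi$ satisfies a random constraint with probability at least $1-\zeta$, then with probability at least $1-\zeta$ the test $Z$ contains a pair of the form $(u,\phi(u))$.*

**Proof.** For every $i$, the probability that $u_i=u$ and $\iota(\pi_i(a))=i$ equals $1/(hs)$. This gives the first statement. For the second, let $i=\iota(\phi(v))$. Then $(u_i,v,\pi_i)$ is distributed like a random constraint. If $\phi$ satisfies it, then $(u_i,\phi(u_i))\in Z$. ■

The next lemma is the core of the reduction. It only needs a value of order $1/s^2$, and it only loses a constant factor compared with $e^{-s}$.

**Lemma 4.4** *Suppose that the game has value at most $1/(1024s^2)$. Then for every set $A\subseteq U\times[q]$ with $|A|\le sh$, a random test is disjoint from $A$ with probability at least $e^{-s-6}$.*

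**Proof.** Let $A_u=\{a:(u,a)\in A\}$. Call $u$ *big* if $|A_u|>4s$, and *small* otherwise. For a random constraint $(u,v,\pi)$ conditioned on $v$, define

$$w_v=\mathbf E\,|A_u|,\qquad\mu_v=\max_{b\in[q]}\Pr\big[u\text{ is small and }b\in\pi(A_u)\big].$$

Averaging over $v$ gives $\mathbf E\,w_v=|A|/h\le s$. Next, label every small $u$ with $A_u\neq\emptyset$ by a random member of $A_u$, and label every $v$ by a letter $b$ that attains $\mu_v$. This satisfies a random constraint with probability at least $\mathbf E\,\mu_v/(4s)$. Therefore,

$$\mathbf E\,\mu_v\le\frac1{256\,s}.\tag{8}$$

Call $v$ *good* if $w_v\le2s$ and $\mu_v\le1/32$. We claim that every good $v$ satisfies

$$\Pr[Z\cap A=\emptyset\mid v]\;\ge\;\exp(-w_v-4s\mu_v-4).\tag{9}$$

Fix a good $v$, and let $g$ be the conditional probability that $u$ is big. Then $g\le w_v/(4s)\le1/2$. Let $p_b$ be the probability of $b\in\pi(A_u)$, conditioned on $v$ and on $u$ being small. Then $p_b\le2\mu_v\le1/16$. The sum $L=\sum_bp_b$ satisfies

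$$L\le\frac{w_v-4sg}{1-g}=w_v-\frac{g\,(4s-w_v)}{1-g}\le w_v-\frac{sg}{1-g}.$$

In particular $L\le2s$. Moreover, the probability that $u_1,\dots,u_s$ are all small is

$$(1-g)^s\;\ge\;\exp\Big(-\frac{sg}{1-g}\Big)\;\ge\;e^{L-w_v}.\tag{10}$$

Condition on this event as well. Let $J_b$ be the number of indices $i$ with $b\in\pi_i(A_{u_i})$. This variable is binomial with parameters $s$ and $p_b$. The test avoids $A$ exactly if, for every $b$, the index $\iota(b)$ is not one of these $J_b$ indices. Given the constraints, this has probability $\prod_b(1-J_b/s)$.

Let $\mathcal E$ be the event that $J_b\le s/2$ for all $b$. Since $s\ge20$, this event fails with probability at most

$$\sum_b2^sp_b^{s/2}\;\le\;16L\,2^{-s}\;\le\;\frac1{8s}.$$

For $0\le z\le1/2$ we have $1-z\ge e^{-z-z^2}$. So on $\mathcal E$ the product is at least $e^{-X}$, where $X=\sum_b(J_b/s+J_b^2/s^2)$. Furthermore,

$$\mathbf E\,X\;\le\;L+\frac Ls+\sum_bp_b^2\;\le\;L+2+4s\mu_v\;\le\;3s.$$

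As $X\ge0$, it follows that $\mathbf E[X\mid\mathcal E]\le\mathbf E X/\Pr[\mathcal E]\le\mathbf E X+1$. By Jensen's inequality, the expected product is at least

$$\Pr[\mathcal E]\cdot e^{-\mathbf E X-1}\;\ge\;\exp(-L-4s\mu_v-4).$$

Multiplying this by (10) proves (9).

It remains to average over $v$. Let $P=\Pr[w_v\le2s]$. Then $P\ge1/2$, and the vertices with $w_v\le2s$ contribute at most $s-2s(1-P)\le sP$ to $\mathbf E\,w_v$. By (8) and Markov's inequality, $v$ is good with probability at least $P-1/(8s)\ge1/e$. Hence

$$\mathbf E[\,w_v+4s\mu_v\mid v\text{ good}\,]\;\le\;\frac{sP+1/64}{P-1/(8s)}\;\le\;s+1.$$

Now (9) and a second application of Jensen's inequality give $\Pr[Z\cap A=\emptyset]\ge e^{-1}\cdot e^{-s-5}$. ■

## 5 In-approximability in planar and in general graphs

We now turn tests into instances of MinLST$_r$. Let

$$M=\big\lceil16\,s\,e^{s+6}\ln q\big\rceil,$$

and assume $q\ge2$, $r\ge2M$, and $h\ge40s^2q$. Draw $Mh$ independent tests. Every pair in $U\times[q]$ becomes a color. We *trim* the tests by deleting every pair from all but the first $r$ tests that contain it. Then we add one new *private* color to every test. From the resulting color lists we build two simple connected graphs.

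- The graph $G_1$ has an upper path with one vertex for every entry of every list, where the entries of each list are consecutive. Every list also has a lower path of its own, with one vertex per entry. The two vertices of an entry are joined by an edge in the color of that entry. If there are $\ell$ entries in total, the path edges are colored with at most $\lceil2\ell/r\rceil$ new *filler* colors, each used at most $r$ times.
- The graph $G_2$ has a path on $sq+1$ hub vertices, whose edges get $sq$ distinct filler colors. Every list has one further vertex, which is joined to distinct hubs by one edge in each color of the list. This is possible because a list has at most $sq+1$ entries.

Both graphs are instances of MinLST$_r$, and $G_1$ is a partial ladder. In both graphs the edges that represent one list form a cut, so a feasible color set meets every list. Conversely, a color set is feasible if it meets every list and contains all filler colors.

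**Lemma 5.1** *Each of the following conclusions holds with probability at least $9/10$.*

*(a) If the game has value at most $1/(1024s^2)$, then $G_1$ and $G_2$ have $\mathrm{OPT}>sh$.*

*(b) If the game has value at least $1-1/(40sM)$, then $G_2$ has $\mathrm{OPT}\le(1+1/s)h$.*

*(c) If the game has value at least $1-1/(40sM)$ and $r\ge160\,sqM$, then $G_1$ has $\mathrm{OPT}\le(1+1/s)h$.*

**Proof.** (a) Every game has value at least $1/q$, and so $q\ge s$. Hence there are at most $(eq/s)^{sh}\le q^{sh}$ sets $A\subseteq U\times[q]$ with $|A|\le sh$. By Lemma 4.4, the expected number of untrimmed tests that avoid a fixed such $A$ is at least $16sh\ln q$. By the Chernoff bound, this number is at most half its expectation with probability at most $q^{-2sh}$.

So with probability at least $1-q^{-sh}$, every such $A$ is avoided by more than $sh$ tests. Suppose that in this situation some feasible set has at most $sh$ colors, and let $A$ be its set of pairs. Then the feasible set contains the private colors of more than $sh$ tests, a contradiction.

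(b) and (c) Let $\phi$ be an optimal labeling. Take the $h$ colors $(u,\phi(u))$, the private colors of all lists that they miss, and all filler colors. This set is feasible. We bound the expected number of private and filler colors in it.

By Observation 4.3, the expected number of tests that are missed before trimming is at most $h/(40s)$. Next, let $Y$ be the number of tests that contain a fixed pair. Then $\mathbf E\,2^Y\le(1+1/h)^{Mh}\le e^M$. This pair is deleted $\max\{0,Y-r\}\le2^{Y-r}$ times. So the expected number of further misses caused by trimming is at most

$$h\,e^M2^{-r}\;\le\;h\,(e/4)^M\;\le\;\frac h{40s}.$$

The graph $G_2$ has $sq\le h/(40s)$ filler colors. In $G_1$ we have $\mathbf E\,\ell\le(q+1)Mh$. Under the assumption in (c), its expected number of filler colors is therefore at most $4qMh/r+1\le h/(20s)$.

In both cases the expectations add up to at most $h/(10s)$. Markov's inequality completes the proof. ■

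Note that $(s-1)(1+1/s)<s$. Hence an algorithm with ratio $s-1$ distinguishes the two kinds of games in Lemma 5.1 with bounded error: it suffices to compare the size of its output with $sh$. It remains to choose the parameters.

**Theorem 5.2** *Let $\varepsilon>0$, and let $r$ be a sufficiently large fixed integer. Unless* NP $\subseteq$ BPP*, no polynomial time algorithm approximates* MinLST$_r$ *on partial ladders within $\ln r-(4+\varepsilon)\ln\ln r$.*

**Proof.** Choose $\eta\in(0,1)$ with $2/(1-\eta)\le2+\varepsilon/2$. Let

$$s=\lceil\ln r-(4+\varepsilon)\ln\ln r\rceil+1,$$

and let $q$ be the least power of two with $q^{1-\eta}\ge1024s^2$. For large $r$ we have $20\le s\le\ln r$, and Proposition 4.1 applies to $q$ with $\zeta=1/(40sM)$. Since $q=O(s^{2+\varepsilon/2})$,

$$160\,sqM=O\big(s^{4+\varepsilon/2}\,e^s\ln s\big)=O\Big(\frac{r\ln\ln r}{(\ln r)^{\varepsilon/2}}\Big).$$

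For large $r$ this is at most $r$. The numbers $s$, $q$, and $M$ are constants, so $G_1$ can be constructed in randomized polynomial time. Now apply Lemma 5.1(a) and (c). ■

**Theorem 5.3** *There is a constant $K$ such that the following holds for every sufficiently large fixed $r$. Unless* NP $\subseteq$ BPP*, no polynomial time algorithm approximates* MinLST$_r$ *in general simple graphs within $\ln r-\ln\ln r-\ln\ln\ln r-K$.*

**Proof.** Let $s=\lceil\ln r-\ln\ln r-\ln\ln\ln r-K\rceil+1$. Apply Proposition 4.1 with $\eta=1/2$, with the least power of two $q\ge(1024s^2)^2$, and with $\zeta=1/(40sM)$. Then $2M=O(se^s\ln s)=O(e^{-K}r)$, with absolute implied constants. For a suitable $K$ this is at most $r$. Now apply Lemma 5.1(a) and (b). ■

**Theorem 5.4** *Let $\varepsilon>0$. Unless* NP $\subseteq$ BPP*, no polynomial time algorithm approximates* MinLST *on partial ladders with $n$ vertices within $(1-\varepsilon)\ln n$.*

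**Proof.** Take a game of size $n_0$ from Proposition 4.2 with $k=3$. Let $s=\lceil K\ln n_0\rceil$ for a constant $K$, and let $r=160\,sqM$. For large $n_0$ we have $(\log n_0)^{-3}\le1/(1024s^2)$, and $G_1$ has size polynomial in $n_0$.

Whenever the conclusion of Lemma 5.1(c) holds, $n-1\le r\cdot\mathrm{OPT}\le2rh$. In that case $\ln n\le s+O(\ln n_0)$, where for large $n_0$ the implied constant does not depend on $K$. If $K$ is large enough, then $(1-\varepsilon)\ln n\le s-1$, and the algorithm returns fewer than $sh$ colors. Whenever the conclusion of Lemma 5.1(a) holds, no algorithm can do so. ■

For small $r$, a variant of the vertex cover reduction in [3] rules out an approximation scheme.

**Observation 5.5** *For every $r\ge3$,* MinLST$_r$ *is APX-hard on partial ladders.*

**Proof.** Vertex cover is APX-hard in 3-regular graphs (Alimonti & Kann [1]). Consider such a graph with $p$ edges and with minimum cover size $\tau\ge p/3$.

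Take an upper path with vertices $1,\dots,2p+1$. For the $k$th edge $[u,v]$, add two adjacent lower vertices, and join them to $2k-1$ and $2k$ by edges of colors $u$ and $v$, respectively. The lower edge and the upper edges $[2k-1,2k]$ and $[2k,2k+1]$ share one new color. Every color now occurs three times.

The edge $[2k,2k+1]$ is a bridge. Hence a color set is feasible exactly if it consists of all $p$ new colors and a vertex cover. So $\mathrm{OPT}=p+\tau\le4\tau$, and a $(1+\varepsilon)$-approximation yields a vertex cover of size at most $(1+4\varepsilon)\tau$. ■

Corollary 3.3 and Theorem 5.2 apply together to every graph class of bounded average degree that contains the partial ladders. Examples are the graphs of any fixed genus, of treewidth at most $k$ for fixed $k\ge2$, and of maximum degree at most $\Delta$ for fixed $\Delta\ge3$. Unless NP $\subseteq$ BPP, the best polynomial time ratio for MinLST$_r$ in each of these classes is $\ln r-\Theta(\ln\ln r)$.

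We have not determined the exact coefficient, which lies between 3 and 4. The missing unit corresponds to the factor $s$ in $M$, which pays for the union bound in Lemma 5.1(a). The same factor accounts for the term $\ln\ln r$ in Theorem 5.3.
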